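# Almost Real Is Already Uncertain: Sharp Uncertainty-Perception Tradeoffs in Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

A restoration model that samples the posterior exactly has an error whose entropy power is at least twice the inherent uncertainty of the problem. This follows from the entropy power inequality (EPI). The argument breaks down for approximate samplers, because any rounding of the output makes its entropy power zero. We prove the sharp law for approximate samplers, with perceptual quality measured in Wasserstein distance. For every restoration problem with finite variance, in every dimension and at every positive resolution, uncertainty must grow by at least the factor required in the Gaussian problem with the same denoising error. The factor is explicit, and it is exact for all Gaussian posteriors. A second sharp bound constrains only the marginal law of the output, so it also applies to deterministic networks. The method gives an extension of the EPI that survives Wasserstein perturbation of a summand, and the exact Wasserstein modulus of continuity of the entropy of a sum. The exact distortion-perception function appears as the coarse-resolution limit of the tradeoff.

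## 1 Introduction

Generative restoration models fill in what a measurement leaves undetermined. The added content makes their outputs realistic, and it is also the source of hallucinations. Cohen, Kligvasser, Rivlin and Freedman [1] proposed to measure this cost by the entropy power of the restoration error. They introduced the uncertainty-perception (UP) function, the least such uncertainty at a given perceptual quality. They conjectured that, across divergences, it lies between a multiple of the inherent uncertainty and the corresponding Gaussian value.

At perfect perception, the EPI gives
$$N(\hat X-X|Y)\ge N(X|Y)+N(\hat X|Y)=2N(X|Y).$$
A trained model is never perfect, however. Its outputs may be quantized, lie on a manifold, or collapse to finitely many modes. Then $N(\hat X|Y)=0$, however close the model is to the posterior, and the EPI gives no penalty. This leaves open whether such a model can strike a better balance than a smooth one.

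We answer this question for the quadratic Wasserstein distance. The simplest form of the answer is that every estimator within distance $P$ per coordinate of the posterior satisfies
$$N(\hat X-X|Y)\ \ge\ \Big[1+\big(1-P\sqrt{J(X|Y)}\big)_+^2\Big]\,N(X|Y),\tag{1}$$
where $J(X|Y)$ is the posterior Fisher information per coordinate. Our contributions are the following.

1. We prove that Gaussian posteriors are extremal for the UP function, and we compute that function for all of them (Theorem 1). At positive resolution, neither the posterior nor the estimator needs a density.

2. We prove a sharp tradeoff under the marginal perception index of Blau and Michaeli [2], which deterministic estimators cannot avoid (Theorem 2).

3. We extend the EPI to a summand known only up to a Wasserstein error, and we find the optimal form of Wasserstein continuity for the entropy of a sum (Theorem 3).

4. We show that the UP function converges to the exact distortion-perception function as the resolution becomes coarse (Corollary 2).

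## 2 Related Work

**Uncertainty and perception.** Theorem 3 of [1] states a two-sided bound for the Rényi divergence of order $1/2$. Its lower bound replaces the estimator by a Gaussian of equal entropy, which requires the perception constraint to bound $N(\hat X|Y)$ from below. A small atom rules out such a bound for that divergence, and rounding rules it out for the Wasserstein distance. We take the problem from [1] but do not use that theorem.

**The distortion-perception tradeoff.** This tradeoff was introduced in [2]. Freirich, Michaeli and Meir [3] solved it for mean squared error (MSE) and the Wasserstein distance. The conditional Wasserstein index used below was studied in [4], and Gaussian extremality for MSE under a rate constraint is studied in [5]. Lower bounds on MSE do not bound entropy power from below, since entropy power is the smaller quantity.

**Entropy power inequalities.** The EPI [6, 7] has discrete analogues [9, 10] and versions for dependent summands [11, 12]. Stability results [13, 14] ask whether near-equality forces the summands to be nearly Gaussian. Our question is different: how far can the entropy of a sum fall when one summand is moved slightly and its own entropy is lost?

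**Continuity of entropy.** Polyanskiy and Wu [15] proved Wasserstein continuity of entropy for regular densities, with constants depending on moments. A bound in terms of Fisher information alone appears in [16, Lemma 1], in the line of the HWI inequality [17]. Combined with the EPI, it gives the factor $2e^{-2P\sqrt J}$ in (1). That factor has twice the correct initial slope, is trivial once $P\sqrt J\ge0.35$, and requires a smooth posterior.

Our proof uses three known ideas:

- differentiation of entropy along transport paths [17];
- projection and orthogonality of scores [6, 18];
- trading transport against heat-flow time, as in the dimensional estimates of [19].

To our knowledge, the resulting comparison for non-Gaussian noise (Lemma 4) and the sharp tradeoffs derived from it are new.

## 3 Problem Formulation

Let $X\in\mathbb R^d$ have a finite second moment, and let $Y$ be an observation. An estimator is a random vector $\hat X$ such that $X\to Y\to\hat X$ is a Markov chain. The letters $G,G'$ denote standard Gaussian vectors independent of everything else, and logarithms are natural.

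We normalize entropy power, Fisher information and Wasserstein distance per coordinate:
$$N(X|Y)=\frac{e^{\frac2d h(X|Y)}}{2\pi e},\qquad J(X|Y)=\frac1d\,\mathbb E\|\nabla_x\log p(X|Y)\|^2,$$
$$W(X,\hat X)^2=\frac1d\,W_2^2(p_X,p_{\hat X}),\qquad W(X,\hat X|Y)^2=\frac1d\,\mathbb E_{y\sim p_Y}W_2^2\big(p_{X|Y=y},p_{\hat X|Y=y}\big).$$

In noiseless super-resolution and inpainting, the posterior lies in a proper affine subspace, so $N(X|Y)=0$. To include these problems, we view each of $X$ and $\hat X$ through independent Gaussian noise of variance $\varepsilon$ when measuring uncertainty.

**Definition 1.** The inherent uncertainty and the UP function at resolution $\varepsilon\ge0$ are
$$N_\varepsilon=N\big(X+\sqrt{2\varepsilon}\,G\,\big|\,Y\big),$$
$$U_\varepsilon(P)=\inf_{p_{\hat X|Y}}\Big\{N\big(\hat X-X+\sqrt{2\varepsilon}\,G\,\big|\,Y\big):\ W(X,\hat X|Y)\le P\Big\}.$$

The case $\varepsilon=0$ is the definition of [1] with the Wasserstein index. **Whenever $\varepsilon=0$ we assume $J(X|Y)<\infty$.** For $\varepsilon>0$ we make no further assumption.

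Since $P$ is a length, any tradeoff must compare it with a length belonging to the problem. The following quantity supplies that length.

**Definition 2.** Let $\mathbf J_\varepsilon(y)$ be the Fisher information matrix of $X+\sqrt\varepsilon\,G$ given $Y=y$. The effective covariance is
$$\Sigma_\varepsilon(y)=\mathbf J_\varepsilon(y)^{-1}-\varepsilon I .$$

For $\varepsilon>0$, let $M_\varepsilon(y)$ be the error covariance of the optimal denoiser $\mathbb E[X|X+\sqrt\varepsilon G,\,Y=y]$. This is the denoiser that a conditional diffusion model is trained to approximate. Tweedie's formula gives $\varepsilon^2\mathbf J_\varepsilon=\varepsilon I-M_\varepsilon$, so
$$\Sigma_\varepsilon=M_\varepsilon(I-M_\varepsilon/\varepsilon)^{-1}.$$
Write $\Sigma(y)=\operatorname{Cov}(X|Y=y)$. The Cramér–Rao inequality gives $0\preceq\Sigma_\varepsilon\preceq\Sigma$. For Gaussian posteriors, $\Sigma_\varepsilon=\Sigma$.

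**Example 1.** Let $X\sim\mathcal N(0,I)$ and $Y=X+\sigma G'$, and put $\nu=\sigma^2/(1+\sigma^2)$. The estimator $\mathbb E[X|Y]+(\sqrt\nu-P)_+G$ shows that
$$U_0(P)\le\nu+(\sqrt\nu-P)_+^2 .$$
Theorem 1 shows that this is an equality. In particular, no finite codebook improves on it in any dimension.

**Remark.** A deterministic estimator always has $N(\hat X-X|Y)=N(X|Y)$. Its invented content becomes visible only when $Y$ varies. We therefore also study
$$\tilde U(P)=\inf_{p_{\hat X|Y}}\big\{N(\hat X-X):\ W(X,\hat X)\le P\big\}.$$
This combines the alternative objective proposed in [1] with the marginal perception index of [2].

## 4 The Uncertainty-Perception Tradeoff

### 4.1 The Uncertainty-Perception Plane

For a field of positive semidefinite matrices $S(y)$ with eigenvalues $s_i(y)^2$, define $\eta_\varepsilon(P;S)\in[1,2]$ by
$$\log\eta_\varepsilon(P;S)=\min\ \frac1d\,\mathbb E\sum_{i=1}^d\log\Big(1+\frac{(s_i(Y)-w_i(Y))^2}{s_i(Y)^2+2\varepsilon}\Big).\tag{2}$$
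The minimum is over measurable functions $0\le w_i\le s_i$ with $\frac1d\mathbb E\sum_iw_i(Y)^2\le P^2$.

This is a convex program. For $0<P^2<\frac1d\mathbb E\operatorname{tr}S$, its solution is given by
$$\frac{s_i-w_i}{s_i^2+2\varepsilon+(s_i-w_i)^2}=\lambda w_i,\tag{3}$$
with a single multiplier $\lambda>0$ chosen to exhaust the budget. We also put
$$N^G_\varepsilon=\exp\Big(\tfrac1d\,\mathbb E\log\det\big(\Sigma(Y)+2\varepsilon I\big)\Big).$$

**Theorem 1.** *For all $\varepsilon\ge0$ and $P\ge0$,*
$$\eta_\varepsilon(P;\Sigma_\varepsilon)\,N_\varepsilon\ \le\ U_\varepsilon(P)\ \le\ \eta_\varepsilon(P;\Sigma)\,N^G_\varepsilon .$$

*If almost every posterior is Gaussian, the two bounds coincide. An optimal estimator is then*
$$\hat X=\mathbb E[X|Y]+C(Y)\big(X'-\mathbb E[X|Y]\big).\tag{4}$$
*Here $X'$ is a fresh posterior sample, $C$ has the eigenvectors of $\Sigma$ and eigenvalues $1-w_i/s_i$ (zero if $s_i=0$), and $w$ solves (2) for $S=\Sigma$.*

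*Conversely, if $\eta_\varepsilon(P;\Sigma_\varepsilon)>1$ and some estimator attains the lower bound, then almost every posterior is Gaussian.*

Degenerate Gaussians are included when $\varepsilon>0$. The theorem gives a Wasserstein form of the two-sided bound conjectured in [1]. The region below the first curve is unattainable, and an estimator above the second can be improved by (4). Section 5 shows that $\Sigma_\varepsilon$ cannot be replaced by $\Sigma$ in the lower bound.

There is also a version that uses a single number. Put $a_\varepsilon^2=1/J(X+\sqrt\varepsilon G|Y)-\varepsilon$. For $\varepsilon>0$ this equals $m_\varepsilon/(1-m_\varepsilon/\varepsilon)$, where $m_\varepsilon=\frac1d\mathbb E\operatorname{tr}M_\varepsilon(Y)$ is the denoising MSE.

**Corollary 1.** *For all $\varepsilon\ge0$ and $P\ge0$,*
$$U_\varepsilon(P)\ \ge\ \Big[1+\frac{(a_\varepsilon-P)_+^2}{a_\varepsilon^2+2\varepsilon}\Big]N_\varepsilon .\tag{5}$$
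*Moreover, every estimator with $W(X,\hat X|Y)\le P$ satisfies, for every $\varepsilon>0$,*
$$I(\hat X;\hat X-X\,|\,Y)\ \ge\ \frac{d\,(\sqrt{m_\varepsilon}-P)_+^2}{4\varepsilon}.\tag{6}$$

At $\varepsilon=0$, inequality (5) is (1). The left side of (6) measures how much of the sampler's own randomness appears in its error. The right side depends only on the total errors $dm_\varepsilon$ and $dP^2$. It is therefore unchanged when low-dimensional data are embedded in a larger space.

### 4.2 Deterministic Estimators

**Theorem 2.** *Assume $J(X|Y)<\infty$, and let $\kappa^2=\max\{N(X)J(X),\ N(X|Y)J(X|Y)\}$. Then for all $P\ge0$,*
$$\tilde U(P)\ \ge\ N(X|Y)+\Big(\sqrt{N(X)}-\sqrt{N(X)-N(X|Y)}-\kappa P\Big)_+^2 .$$
*In the setting of Example 1, equality holds for every $P$, $\sigma$ and $d$, and it is attained by a deterministic estimator.*

This is an entropy counterpart of the formula $D^*+(P^*-P)_+^2$ for MSE proved in [3]. The endpoint $P=0$ can be deduced directly from the sharp Young inequality. The difficulty lies in $P>0$, where the estimator may again be singular.

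### 4.3 A Robust Entropy Power Inequality

The same method gives two inequalities that make no reference to restoration.

**Theorem 3.** *Let $X,Z,Z'$ have finite second moments, with $Z$ and $Z'$ each independent of $X$, and let $J(X)<\infty$.*

1. *If $N(Z')\le N(X)$, then*
$$N(X+Z)\ \ge\ N(X)+\Big(\sqrt{N(Z')}-\sqrt{N(X)J(X)}\;W(Z,Z')\Big)_+^2 .$$

2. *With no condition on the entropies of $Z$ and $Z'$,*
$$|h(X+Z)-h(X+Z')|\ \le\ d\,\operatorname{arsinh}\Big(\tfrac12\sqrt{J(X)}\;W(Z,Z')\Big).$$

*Isotropic Gaussians give equality in the first inequality when the means of $Z,Z'$ agree and $N(Z)\le N(Z')$. They give equality in the second for every value of $J(X)$ and $W(Z,Z')$.*

Taking $Z=Z'$ in the first part recovers the EPI. Unlike the EPI, this inequality remains informative when $Z$ is discrete.

All three theorems are proved by moving the perturbed summand back to a regular one while adding Gaussian noise. The entropy changes due to transport and to noise involve the same unknown Fisher information. After normalization, their two coefficients lie in the unit disc, so the unknown can be eliminated. The resulting functional is Lipschitz for the hyperbolic metric on pairs of displacement and noise scale. We apply a classical inequality at the regular endpoint, and choose the path so that nothing is lost for Gaussians.

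### 4.4 Revisiting the Distortion-Perception Tradeoff

Let $D(P)$ be the least value of $\frac1d\mathbb E\|\hat X-X\|^2$ subject to $W(X,\hat X|Y)\le P$. Let $D^*=\frac1d\mathbb E\operatorname{tr}\Sigma(Y)$ be the minimum MSE.

**Corollary 2.** *For every restoration problem, $U_\varepsilon(P)-2\varepsilon\le D(P)$, and*
$$\lim_{\varepsilon\to\infty}\big(U_\varepsilon(P)-2\varepsilon\big)=D(P)=D^*+\big(\sqrt{D^*}-P\big)_+^2 .$$

The formula for $D(P)$ is elementary; compare [3, 4]. The proof shows that (5) becomes exact at coarse resolution for every source. Thus one inequality contains both entropy doubling, at $\varepsilon=P=0$, and the whole distortion-perception curve, as $\varepsilon\to\infty$.

## 5 Examples

**Noiseless measurements.** Suppose a Gaussian image is observed through a linear map that leaves a posterior of rank $k$. Theorem 1 gives $U_\varepsilon(0)/N_\varepsilon\to2^{k/d}$ as $\varepsilon\to0$. Perfect perception costs half a bit per unobserved direction.

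**Anisotropic posteriors.** Take a Gaussian posterior and $\varepsilon=0$. By (3), the factor $u_i=1-w_i/s_i$ in (4) solves
$$\frac{u_i}{(1-u_i)(1+u_i^2)}=\lambda s_i^2 .$$
The optimal sampler suppresses randomness most in directions of small posterior variance. The MSE-optimal sampler uses the same factor in every direction, so the two objectives select different estimators.

**Other length scales fail.** In both cases below there is no observation, and $L\to\infty$.

- Let $X=G+LB$ in one dimension, with $B\sim\mathrm{Bernoulli}(p)$, and let $\hat X$ be an independent copy of $LB$. Then $W(X,\hat X)\le1$ and $h(\hat X-X)-h(X)\le H(B)$. Hence $U_0(1)/N_0$ is close to $1$ for small $p$, while $\eta_0(1;\Sigma)\to2$. The covariance cannot replace $\Sigma_\varepsilon$ in Theorem 1.

- Let $X\sim\mathcal N(0,\operatorname{diag}(1,\dots,1,L^2))$ with $d\ge2$, and let $\hat X$ sample only the last coordinate. Then $U_0(1)/N_0\le2^{1/d}$, while $N(X)\to\infty$. The entropy power cannot replace $1/J$ in (1).

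## 6 Conclusion

The uncertainty penalty of exact posterior sampling persists, in a sharp form, for every estimator close to the posterior in Wasserstein distance. The required closeness is set by the denoising error, and Gaussian posteriors are the extremal case. A corresponding penalty holds for deterministic estimators that only approximate the prior.

## 7 Limitations

For non-Gaussian posteriors, Theorem 1 bounds the UP function without determining it. Theorem 2 requires finite Fisher information, and we show equality only in the isotropic Gaussian case. The quantity $m_\varepsilon$ refers to the optimal denoiser. A trained denoiser overestimates it, so substituting its error gives an estimate of the bound and not a certificate. We report no experiments.

## 8 Broader Impact

The bounds apply to all architectures and training procedures. Where invented detail is harmful, as in medical imaging, they quantify a cost of realism that further training cannot remove. They do not identify which details of a particular output are false.

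## Appendix A. Information-Theory Preliminaries

All random vectors in the appendices, other than the observation, have finite second moments.

Fix an orthogonal decomposition $\mathbb R^d=E_1\oplus\dots\oplus E_K$ with $\dim E_k=d_k$. Write $x^k$ for the projection of $x$ on $E_k$. For $r\in[0,\infty)^K$, put $G_r=\sum_k\sqrt{r_k}\,G^k$.

The score $\rho_{A|Y}=-\nabla\log p(A|Y)$ is the function of $(A,Y)$ characterized by
$$\mathbb E[\rho_{A|Y}\,\varphi(A)\,|\,Y]=\mathbb E[\nabla\varphi(A)\,|\,Y]\qquad\text{for all }\varphi\in C_c^\infty .$$
We put $J_k(A|Y)=\frac1{d_k}\mathbb E\|\rho^k_{A|Y}\|^2$. The letter $T$ denotes either $Y$ or a constant.

**Lemma 1 (Classical inequalities [6–8]).**

1. *$N(A)\le\det\operatorname{Cov}(A)^{1/d}\le\frac1d\mathbb E\|A\|^2$.*
2. *If $J(A|Y)<\infty$, then $N(A|Y)J(A|Y)\ge1$. In particular, $h(A|Y)$ is finite.*
3. *For independent $A,B$, we have $N(A+B)\ge N(A)+N(B)$. If both entropies are finite, equality forces $A$ and $B$ to be Gaussian.*

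**Lemma 2 (Scores).** *Let $J_k(A|Y)\le\alpha_k^{-2}$ for all $k$, where $\alpha_k>0$. Let $B$ be conditionally independent of $A$ given $Y$.*

1. *$\mathbb E[\rho_{A|Y}|Y]=0$ and $\rho_{A+B|T}=\mathbb E[\rho_{A|Y}\,|\,A+B,T]$.*
2. *If $V=A+B+G_r$ and $r_k>0$, then $\rho^k_{V|T}=\mathbb E[G^k|V,T]/\sqrt{r_k}$.*
3. *$J_k(A+G_r|Y)\le(\alpha_k^2+r_k)^{-1}$, and*
$$0\le h(A+G_r|Y)-h(A|Y)\le\tfrac12\sum_kd_k\log(1+r_k/\alpha_k^2).$$

*Proof.* These facts are standard [6, 7]. The first two follow by integrating by parts in $A$ and in $G^k$, respectively, with the other variables fixed.

Together they express $\rho^k_{A+G_r|Y}$ as a conditional expectation of
$$\frac{\alpha_k^2\,\rho^k_{A|Y}+\sqrt{r_k}\,G^k}{\alpha_k^2+r_k}.$$
The two terms are orthogonal, which gives the Fisher bound. The entropy bound then follows from de Bruijn's identity
$$h(A+G_r|Y)-h(A|Y)=\tfrac12\int_0^1\sum_kd_kr_k\,J_k(A+G_{\theta r}|Y)\,d\theta .\qquad\square$$

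**Lemma 3 (Geometric Brascamp–Lieb inequality, entropy form [20, 21]).** *Let $u_i\in\mathbb R^2$ be unit vectors and let $c_i>0$ satisfy $\sum_ic_iu_iu_i^T=I_2$. If $(\xi_1,\xi_2)\in\mathbb R^d\times\mathbb R^d$ has finite entropy, then*
$$h(\xi_1,\xi_2)\le\sum_ic_i\,h(u_{i1}\xi_1+u_{i2}\xi_2).$$

The hypothesis of Lemma 3 implies $c_i\le1$ and $\sum_ic_i=2$.

## Appendix B. A Hyperbolic Comparison

Equip the half-plane $\{(z,\sigma):\sigma>0\}$ with the length element $\sqrt{dz^2+d\sigma^2}/\sigma$. Its geodesics are vertical lines and semicircles centred on the horizontal axis. The distance $\delta(w;\sigma,\sigma')$ between $(0,\sigma)$ and $(w,\sigma')$ satisfies
$$\cosh\delta(w;\sigma,\sigma')=\frac{w^2+\sigma^2+\sigma'^2}{2\sigma\sigma'} .$$

**Lemma 4.** *Let $A$ be conditionally independent of $(Z_0,Z_1)$ given $Y$. Suppose that*
$$J_k(A|Y)\le\alpha_k^{-2},\qquad \mathbb E\|Z_1^k-Z_0^k\|^2\le d_kw_k^2\qquad\text{for all }k.$$
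*For $\sigma=(\sigma_k)$ with $\sigma_k\ge\alpha_k$, put $A_\sigma=A+\sum_k\sqrt{\sigma_k^2-\alpha_k^2}\,G^k$ and*
$$\mathcal H(Z,\sigma)=2h(A_\sigma+Z|T)-2h(A_\sigma|Y)+\sum_kd_k\log\sigma_k .$$
*Then for all such $\sigma,\sigma'$,*
$$|\mathcal H(Z_1,\sigma')-\mathcal H(Z_0,\sigma)|\le\sum_kd_k\,\delta(w_k;\sigma_k,\sigma'_k).$$

*Proof.* It suffices to treat $\sigma_k,\sigma_k'>\alpha_k$. For the general case, increase every $\sigma_k^2$ and $\sigma_k'^2$ by the same amount and let it tend to zero. The entropies converge by parts 1 and 3 of Lemma 2.

**Step 1: the path.** For each $k$, let $(z_k(\theta),\sigma_k(\theta))$, $0\le\theta\le1$, be the geodesic from $(0,\sigma_k)$ to $(w_k,\sigma'_k)$. Its height is never below $\min(\sigma_k,\sigma_k')$. Hence $r_k(\theta)=\sigma_k(\theta)^2-\alpha_k^2\ge c$ for some $c>0$. Define
$$Z_\theta^k=Z_0^k+\frac{z_k(\theta)}{w_k}(Z_1^k-Z_0^k),\qquad A_\theta=A+G_{r(\theta)},\qquad V_\theta=A_\theta+Z_\theta ,$$
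with $Z_\theta^k=Z_0^k$ if $w_k=0$. These are $C^1$ curves in $L^2$, and $\mathbb E\|\dot Z^k_\theta\|^2\le d_k\dot z_k^2$.

**Step 2: differentiating the entropy.** Let $\phi$ be minus the logarithm of the conditional density of $V_\theta$ given $T$. This density is a convolution with $\mathcal N(0,cI)$. Therefore $\phi(v)-\|v\|^2/(2c)$ is minus the logarithm of a Laplace transform, and is concave in $v$. By Gibbs' inequality,
$$h(V_{\theta'}|T)\le\mathbb E\phi(V_{\theta'})\le h(V_\theta|T)+\mathbb E\langle\rho_{V_\theta|T},V_{\theta'}-V_\theta\rangle+\frac{\mathbb E\|V_{\theta'}-V_\theta\|^2}{2c}.$$

The scores are bounded in $L^2$. Exchanging $\theta$ and $\theta'$ thus shows that $h(V_\theta|T)$ is Lipschitz in $\theta$. At a point of differentiability, letting $\theta'\to\theta$ from both sides shows that its derivative is $\mathbb E\langle\rho_{V_\theta|T},\dot V_\theta\rangle$. The same argument applies to $h(A_\theta|Y)$.

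Write
$$\rho=\rho_{V_\theta|T},\qquad \psi=\rho_{A_\theta|Y},\qquad j_k=J_k(V_\theta|T),\qquad \ell_k=J_k(A_\theta|Y).$$
Lemma 2 gives $j_k\le\ell_k\le\sigma_k^{-2}$, so $q_k=\sigma_k^2(\ell_k-j_k)$ lies in $[0,1]$. It also gives
$$\mathbb E\langle\rho^k,G^k\rangle=\sqrt{r_k}\,d_kj_k,\qquad \mathbb E\langle\psi^k,G^k\rangle=\sqrt{r_k}\,d_k\ell_k .$$
Since $\frac d{d\theta}\sqrt{r_k}=\sigma_k\dot\sigma_k/\sqrt{r_k}$, for almost every $\theta$ we have
$$\frac{d}{d\theta}\mathcal H(Z_\theta,\sigma(\theta))=\sum_k\Big[2\,\mathbb E\langle\rho^k,\dot Z_\theta^k\rangle+d_k(1-2q_k)\frac{\dot\sigma_k}{\sigma_k}\Big].\tag{7}$$

**Step 3: the transport term.** Given $Y$, the score $\psi$ has mean zero and is independent of $\dot Z_\theta$. Hence $\mathbb E\langle\psi^k,\dot Z_\theta^k\rangle=0$, and we may replace $\rho^k$ in (7) by $\rho^k-(j_k/\ell_k)\psi^k$.

Since $\rho=\mathbb E[\psi|V_\theta,T]$, we have $\mathbb E\langle\rho^k,\psi^k\rangle=d_kj_k$. Using $1/\ell_k\ge\sigma_k^2$,
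$$\frac1{d_k}\mathbb E\Big\|\rho^k-\frac{j_k}{\ell_k}\psi^k\Big\|^2=j_k-\frac{j_k^2}{\ell_k}=(\ell_k-j_k)\Big(1-\frac{\ell_k-j_k}{\ell_k}\Big)\le\frac{q_k(1-q_k)}{\sigma_k^2}.$$

**Step 4: conclusion.** By Cauchy–Schwarz, the $k$-th term of (7) is at most
$$\frac{d_k}{\sigma_k}\Big(2\sqrt{q_k(1-q_k)}\,|\dot z_k|+|1-2q_k|\,|\dot\sigma_k|\Big)\le d_k\frac{\sqrt{\dot z_k^2+\dot\sigma_k^2}}{\sigma_k}$$
in absolute value, because $4q(1-q)+(1-2q)^2=1$. Integrating over $\theta$ proves the lemma. $\square$

For independent isotropic Gaussians $A_\sigma$ and $Z$ with standard deviations $\sigma$ and $z$, the value of $\mathcal H/d$ is
$$b(z,\sigma)=\log\frac{z^2+\sigma^2}{\sigma}.$$
The next lemma identifies paths on which Lemma 4 is tight for Gaussians.

**Lemma 5.**

1. *Suppose $0<z\le z'$ and $(z^2+\sigma^2)/z=(z'^2+\sigma'^2)/z'$, or equivalently*
$$\sigma'^2=\sigma^2+(z'-z)(\sigma^2/z-z').\tag{8}$$
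*Then $\delta(z'-z;\sigma,\sigma')=b(z',\sigma')-b(z,\sigma)$.*

2. *If $0\le a\le\alpha$, $\alpha>0$ and $w\ge0$, then*
$$\sup_{\sigma\ge\alpha}\big[b(a,\sigma)-\delta(w;\alpha,\sigma)\big]\ge b\big((a-w)_+,\alpha\big).$$
*If $w<a$ or $w=0$, the right side is reached at a finite $\sigma$.*

*Proof.* For part 1, let $c$ be the common ratio and put $\Delta=b(z',\sigma')-b(z,\sigma)$. Then $e^\Delta=z'\sigma/(z\sigma')$. This is at least $1$, because $\sigma^2/z^2=c/z-1$ decreases in $z$. Moreover,
$$2\cosh\Delta=\frac{z'(c-z)+z(c-z')}{\sigma\sigma'}=\frac{(z'-z)^2+\sigma^2+\sigma'^2}{\sigma\sigma'} .$$

For part 2, take $\sigma=\alpha$ if $w=0$. If $0<w<a$, put $z=a-w$ and $\sigma^2=\alpha^2+w(\alpha^2/z-a)$. Then $\sigma\ge\alpha$ because $az\le\alpha^2$, and part 1 applies to the points $(z,\alpha)$ and $(a,\sigma)$. If $w\ge a$, let $\sigma\to\infty$. The bracket then tends to $\log\alpha=b(0,\alpha)$. $\square$

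## Appendix C. Proofs of Theorem 1 and Corollary 1

Both results follow from one inequality.

**Lemma 6.** *Let $(X',\hat X)$ be conditionally independent of $X$ given $Y$, with $p_{X'|Y}=p_{X|Y}$. Suppose $a_k\ge0$, $a_k^2+\varepsilon>0$, and*
$$J_k(X+\sqrt\varepsilon G|Y)\le\frac1{a_k^2+\varepsilon},\qquad\mathbb E\|X'^k-\hat X^k\|^2\le d_kw_k^2 .$$
*Then*
$$h(\hat X-X+\sqrt{2\varepsilon}G|Y)-h(X+\sqrt{2\varepsilon}G|Y)\ge\frac12\sum_kd_k\log\Big(1+\frac{(a_k-w_k)_+^2}{a_k^2+2\varepsilon}\Big).$$

*Proof.* We use Lemma 4 with
$$T=Y,\qquad A=X+\sqrt{2\varepsilon}\,G',\qquad\alpha_k^2=a_k^2+2\varepsilon,\qquad Z_0=-\hat X,\qquad Z_1=-X'.$$
Its Fisher hypothesis holds by Lemma 2.

Fix $\sigma_k\ge\alpha_k$ and put $R_k=\sigma_k^2-a_k^2\ge2\varepsilon$. Given $Y$, the vector $A_\sigma-X'$ has the law of the difference of two independent copies of $B=X+G_{R/2}$. The EPI, applied for each value of $Y$, gives
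$$h(A_\sigma-X'|Y)\ge h(B|Y)+\tfrac d2\log2 .\tag{9}$$

Since $R_k/2\ge\varepsilon$, Lemma 2 gives $J_k(B|Y)\le(a_k^2+R_k/2)^{-1}$. The law of $A_\sigma$ is obtained from that of $B$ by adding noise with variances $R_k/2$. Hence
$$h(A_\sigma|Y)\le h(B|Y)+\frac12\sum_kd_k\log\frac{a_k^2+R_k}{a_k^2+R_k/2}.$$
Subtracting this from (9) gives $\mathcal H(Z_1,\sigma)\ge\sum_kd_k\,b(a_k,\sigma_k)$. By Lemma 4,
$$\mathcal H(Z_0,\alpha)\ge\sum_kd_k\big[b(a_k,\sigma_k)-\delta(w_k;\alpha_k,\sigma_k)\big].$$
Optimizing each $\sigma_k$ by Lemma 5 gives $\mathcal H(Z_0,\alpha)\ge\sum_kd_k\,b((a_k-w_k)_+,\alpha_k)$, which is the claim. $\square$

**The program (2).** The function $\log(1+u^2)$ is convex on $[0,1]$. Hence for $\lambda>0$,
$$w\mapsto\log\Big(1+\frac{(s-w)^2}{s^2+2\varepsilon}\Big)+\lambda w^2$$
has a unique minimizer on $[0,s]$, given by (3). The minimizer is smaller than $s$ when $s>0$. It moves continuously from $s$ to $0$ as $\lambda$ runs from $0$ to $\infty$.

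If $0<P^2<\frac1d\mathbb E\operatorname{tr}S$, dominated convergence gives a $\lambda$ that exhausts the budget. The corresponding $w$ minimizes the Lagrangian pointwise, so it is the unique solution of (2). For $P=0$ the solution is $w=0$. For $P^2\ge\frac1d\mathbb E\operatorname{tr}S$ it is $w=s$, and $\eta_\varepsilon=1$.

**Lower bound.** Let $W(X,\hat X|Y)\le P$. For each $y$, choose an optimal coupling $(X',\hat X)$ of $p_{X|Y=y}$ and $p_{\hat X|Y=y}$, conditionally independent of $X$. Choose also an orthonormal eigenbasis $v_i(y)$ of $\Sigma_\varepsilon(y)$, with eigenvalues $s_i(y)^2$. Both choices can be made measurably; for the coupling see [22, Corollary 5.22]. Put
$$w_i(y)^2=\mathbb E\big[\langle v_i(y),X'-\hat X\rangle^2\,\big|\,Y=y\big],$$
so that $\frac1d\mathbb E\sum_iw_i^2\le P^2$.

For almost every $y$, apply Lemma 6 to the conditional laws given $Y=y$, with no further observation. Use the lines spanned by the $v_i(y)$ as blocks, and $a_i=s_i(y)$. Averaging over $y$ gives
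$$\log\frac{N(\hat X-X+\sqrt{2\varepsilon}G|Y)}{N_\varepsilon}\ge\frac1d\,\mathbb E\sum_i\log\Big(1+\frac{(s_i-w_i)_+^2}{s_i^2+2\varepsilon}\Big)\ge\log\eta_\varepsilon(P;\Sigma_\varepsilon).\tag{10}$$
The last step holds because $\min(w_i,s_i)$ is feasible in (2).

**Upper bound.** For an arbitrary posterior, consider the estimator (4). Its coupling with $X'$ shows that $W(X,\hat X|Y)^2\le\frac1d\mathbb E\sum_iw_i^2\le P^2$. Given $Y$, the covariance of $\hat X-X+\sqrt{2\varepsilon}G$ has eigenvalues $s_i^2+2\varepsilon+(s_i-w_i)^2$. Part 1 of Lemma 1 now gives the upper bound.

For Gaussian posteriors, $\Sigma_\varepsilon=\Sigma$ and $N_\varepsilon=N_\varepsilon^G$. The bounds therefore coincide, and (4) is optimal.

**Equality.** Suppose $\eta_\varepsilon(P;\Sigma_\varepsilon)>1$ and both inequalities in (10) are equalities. Then $\min(w_i,s_i)$ is the unique solution of (2), and it exhausts the budget. Thus for almost every $y$ and each $i$, either $w_i<s_i$ or $w_i=0$.

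By Lemma 5, the proof of Lemma 6 can then be run with finite $\sigma_i$. So (9) is an equality for almost every $y$. By Lemma 1, $X+G_{R/2}$ is Gaussian given $Y=y$. Dividing characteristic functions shows that $X$ is Gaussian given $Y=y$. This completes the proof of Theorem 1. $\square$

**Proof of Corollary 1.** Apply Lemma 6 with the original observation $Y$, the coupling above, a single block, $a=a_\varepsilon$ and $w=P$. This gives (5).

The left side in Lemma 6 equals $I(\hat X;\hat X-X+\sqrt{2\varepsilon}G|Y)$. By data processing,
$$I(\hat X;\hat X-X|Y)\ge\frac d2\log\Big(1+\frac{(a_\varepsilon-P)_+^2}{a_\varepsilon^2+2\varepsilon}\Big).$$
Now append $n-d$ zero coordinates to $X$ and $\hat X$. The left side is unchanged, while $d$, $m_\varepsilon$ and $P^2$ become $n$, $dm_\varepsilon/n$ and $dP^2/n$. Letting $n\to\infty$ gives (6). $\square$

## Appendix D. Proof of Theorem 2

By Lemma 2, $J(X)\le J(X|Y)$, so $\kappa$ is finite. Define $a,s,\mu\ge0$ by
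$$N(X|Y)=\kappa^2a^2,\qquad N(X)=\kappa^2s^2,\qquad\mu^2=s^2-a^2 .$$
Then $J(X|Y)\le a^{-2}$ and $J(X)\le s^{-2}$. Put $z=s-\mu-P$. We must show that $N(X-\hat X)\ge\kappa^2(a^2+z_+^2)$ whenever $W(X,\hat X)\le P$.

Three cases are immediate.

- If $z\le0$, use $h(X-\hat X)\ge h(X|Y,\hat X)=h(X|Y)$.
- If $\mu=0$, then $X$ is independent of $Y$ and hence of $\hat X$. The claim is (1) with no observation.
- The case $P=0$ follows by letting $P\downarrow0$.

Assume therefore that $z,\mu,P>0$. Generate $X'\sim p_X$ from $\hat X$ by an optimal coupling, using fresh randomness. Then $(X',\hat X)$ is conditionally independent of $X$ given $Y$.

**Step 1: an intermediate estimator.** For $w\in(0,P]$, define
$$\zeta=s-w,\qquad z'=\zeta-\mu,\qquad\beta=\frac\mu\zeta\in(0,1),\qquad g^2=\frac{w\zeta s}{s-\beta^2\zeta},\qquad\sigma^2=a^2+(1-\beta)^2g^2 .$$
The choice of $g$ ensures that
$$\frac{\zeta^2+g^2}{\zeta}=\frac{s^2+\beta^2g^2}{s}.\tag{11}$$
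We fix $w$ so that also
$$(1-\beta)^2g^2=(P-w)\,(a^2/z-z').\tag{12}$$

Such a $w$ exists by continuity. At $w=P$, the left side of (12) is positive and the right side is zero. As $w\downarrow0$, the left side tends to zero and the right side tends to $P\big(a^2/z-(s-\mu)\big)$. This limit is positive because $z<s-\mu\le a$.

Put $Z=X'+\frac wP(\hat X-X')$. Its root-mean-square distances per coordinate from $X'$ and $\hat X$ are at most $w$ and $P-w=z'-z$, respectively.

**Step 2: three entropy estimates.** With the same $G$ in each, put
$$B_1=X+\beta gG,\qquad B_2=Z+gG,\qquad B_3=B_1-B_2 .$$
Let $L^2=\zeta^2+g^2$, and consider the plane vectors $e_1=(\beta L,a)$, $e_2=(L,0)$ and $e_3=e_1-e_2$. They satisfy
$$|e_1|^2=s^2+\beta^2g^2,\qquad|e_2|^2=\zeta^2+g^2,\qquad|e_3|^2=z'^2+\sigma^2 .$$
Define $n_i=\log\big(N(B_i)/(\kappa^2|e_i|^2)\big)$. We claim that
$$n_1\le0,\qquad n_2\ge n_1,\qquad N(B_1|B_2)\ge\kappa^2a^2 .\tag{13}$$

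The first estimate follows from Lemma 2 and $J(X)\le s^{-2}$. The third holds because $h(B_1|B_2)\ge h(B_1|Y,Z,G)=h(X|Y)$.

For the second, use Lemma 4 with one block, no observation, $A=\beta gG'$ and $\alpha=\beta g$. Compare $(Z,g)$ with $(X',\beta g)$, noting that $X'+\beta gG$ has the law of $B_1$. By (11) and Lemma 5,
$$\log\frac{N(B_2)}{g}\ \ge\ \log\frac{N(B_1)}{\beta g}-\delta(w;g,\beta g)\ =\ \log\frac{N(B_1)}{\beta g}-b(s,\beta g)+b(\zeta,g).$$
This is $n_2\ge n_1$.

**Step 3: the Brascamp–Lieb inequality.** Put $p=\beta L$ and $q=(1-\beta)L$. Direct multiplication gives
$$\frac{q}{a^2L}\,e_1e_1^T+\frac{a^2-pq}{a^2L^2}\,e_2e_2^T+\frac{p}{a^2L}\,e_3e_3^T=I_2 .$$
All coefficients are positive. Indeed, $|e_2|<|e_1|$ by (11), so $a^2-pq=|e_1|^2-\langle e_1,e_2\rangle>0$. Thus Lemma 3 applies to $u_i=e_i/|e_i|$, with weights $c_i\in(0,1]$ summing to $2$.

Take $\xi_1=B_2/L$ and $\xi_2=(B_1-\beta B_2)/a$. Then $u_{i1}\xi_1+u_{i2}\xi_2=B_i/|e_i|$ and
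$$h(\xi_1,\xi_2)=h(B_2/L)+h(B_1/a\,|\,B_2).$$
Lemma 3 and the third estimate in (13) give $n_2\le c_1n_1+c_2n_2+c_3n_3$. The first two estimates then give
$$c_3n_3\ge(1-c_2)n_2-c_1n_1\ge(1-c_1-c_2)n_1=(c_3-1)n_1\ge0 .$$
Hence $N(B_3)\ge\kappa^2(z'^2+\sigma^2)$.

**Step 4: returning to $\hat X$.** Use Lemma 4 with one block, $A=X$, $\alpha=a$, the observation $Y$, and $T$ constant. The vector $A_\sigma-Z$ has the law of $B_3$. By Lemma 2, $N(A_\sigma|Y)\le\kappa^2\sigma^2$. Hence $\mathcal H(-Z,\sigma)\ge d\,b(z',\sigma)$.

Equation (12) is condition (8) for the points $(z,a)$ and $(z',\sigma)$. Lemmas 4 and 5 therefore give
$$\mathcal H(-\hat X,a)\ge d\,b(z',\sigma)-d\,\delta(z'-z;a,\sigma)=d\,b(z,a).$$
This says that $N(X-\hat X)\ge N(X|Y)(1+z^2/a^2)=\kappa^2(a^2+z^2)$, as required.

**Equality.** In Example 1, $\kappa=s=1$, $a^2=\nu$ and $\mathbb E[X|Y]\sim\mathcal N(0,\mu^2I)$. The estimator $\hat X=(1+z_+/\mu)\,\mathbb E[X|Y]$ has $W(X,\hat X)\le P$. Its error has law $\mathcal N(0,(a^2+z_+^2)I)$. $\square$

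## Appendix E. Proof of Theorem 3

Couple $Z$ and $Z'$ optimally, independently of $X$, and put $w=W(Z,Z')$. We use Lemma 4 with one block, no observation, $A=X$ and $\alpha=J(X)^{-1/2}$.

For part 1, put $\kappa^2=N(X)/\alpha^2$ and $a=\sqrt{N(Z')}/\kappa\le\alpha$. Lemma 2 gives $N(A_\sigma)\le\kappa^2\sigma^2$. By the EPI,
$$\frac{N(A_\sigma+Z')}{N(A_\sigma)}\ge1+\frac{a^2}{\sigma^2},$$
so $\mathcal H(Z',\sigma)\ge d\,b(a,\sigma)$ for all $\sigma\ge\alpha$. Lemmas 4 and 5 give $\mathcal H(Z,\alpha)\ge d\,b((a-w)_+,\alpha)$. This is $N(X+Z)\ge N(X)+\kappa^2(a-w)_+^2$. In the stated Gaussian case, $\kappa=1$ and $w=\sqrt{N(Z')}-\sqrt{N(Z)}$, so equality holds.

For part 2, take $\sigma=\sigma'=\alpha$ and use $\delta(w;\alpha,\alpha)=2\operatorname{arsinh}(w/2\alpha)$. For equality, let $X,Z,Z'$ be centred isotropic Gaussians with standard deviations $\alpha,z,z'$, where $z'-z=w$ and $zz'=\alpha^2$. Then (8) holds with $\sigma=\sigma'=\alpha$, and Lemma 5 gives equality. $\square$

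## Appendix F. Proof of Corollary 2

We claim that
$$a_\varepsilon^2+(a_\varepsilon-P)_+^2\ \le\ U_\varepsilon(P)-2\varepsilon\ \le\ D(P)\ \le\ D^*+(\sqrt{D^*}-P)_+^2 .$$
The first inequality follows from (5), since Lemmas 1 and 2 give $N_\varepsilon\ge a_\varepsilon^2+2\varepsilon$. The second holds because entropy power is at most the second moment per coordinate. The third follows from the estimator (4) with $C=(1-P/\sqrt{D^*})_+I$, the case $D^*=0$ being trivial.

It remains to show that $m_\varepsilon\to D^*$ as $\varepsilon\to\infty$, since then $a_\varepsilon^2\to D^*$. The law of $(X,Y,X/\sqrt\varepsilon+G)$ converges in total variation to that of $(X,Y,G)$. Hence the minimum MSE for estimating any bounded function of $X$ converges to its value given $Y$ alone. The root of the minimum MSE is $1$-Lipschitz in the target with respect to the $L^2$ norm. Truncating $X$ therefore gives $m_\varepsilon\to D^*$. $\square$
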